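# The Structural Price of (Nearly) Identifiable Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credal networks return the exact counterfactual bounds implied by a structural equation and by data. We ask how much the equation has to assume for these bounds to be narrow. Take a binary outcome whose unconfounded parent has $d$ states, and consider the events that involve a fixed number $k\ge2$ of its potential outcomes. Without assumptions the exogenous variable has $2^d$ states with distinct responses, whereas identifying all these events for all data leaves at most $d+1$. We prove that merely keeping all their intervals below a fixed width smaller than one, for all data, leaves at most $2^{O(d^{1/k}\log d)}$ states. The exponent $1/k$ is attained for widths close enough to one. We then construct, for every fixed $\varepsilon>0$, equations with $2^{d^{\Omega(1)}}$ states under which any compatible data determine all these probabilities within relative error $\varepsilon$. Finally, we prove a limit that holds at each single data set. If a credal set defined by $r$ linear constraints gives intervals of small average width, then $O(r^{1/k}\log r)$ potential outcomes of a unit predict most of the others. This is optimal up to the logarithm.

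## 1. Introduction

No experiment shows how the same unit responds to two different treatments. Conclusions about counterfactuals therefore rest partly on assumptions. In a structural causal model (Pearl, 2009) these are carried by the structural equations, each of which declares some patterns of response possible and rules out the rest.

Zaffalon et al. (2020) showed how to extract everything that such assumptions imply. In Markovian and quasi-Markovian models, the data confine each exogenous distribution to a polytope, and the resulting credal network yields exact causal bounds. Their experiments, which concern interventions and use exogenous variables with six states, produce narrow intervals. Their Remark 1 observes that the method also runs without knowledge of the equations, by allowing every pattern of response. As the bounds are exact, no better algorithm can narrow them. What remains to be understood is how far the equations can be relaxed before the bounds stop being informative.

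The two ends of this trade-off are known. Without structural assumptions one has the bounds of Tian and Pearl (2000). At the other end, monotonicity and its variants give identification (Tian and Pearl, 2000; Hashimoto et al., 2026). The work closest to ours is that of Koch and Imai (2026), who characterize the restrictions that identify the joint distribution of the potential outcomes. For a binary outcome and $d$ treatments, these leave at most $d+1$ of the $2^d$ patterns. Between the two ends there are methods to compute the bounds for given restrictions (Zaffalon et al., 2023; Bjøru et al., 2025; Zhou and Sun, 2026), but we know of no estimate of how many patterns are compatible with a given positive width.

We provide such estimates. Fix $k\ge2$ and a binary outcome with an unconfounded parent. Let $N_k(d,\varepsilon)$ be the largest number of patterns an equation can allow if every event in $k$ potential outcomes must get an interval of width at most $\varepsilon$, whatever the data. For a constant $\varepsilon_k<1$, with $\varepsilon_2=2/3$, we obtain the following as $d$ grows.

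| Guaranteed width | $\log N_k(d,\varepsilon)$ is at least | and at most |
|---|---|---|
| $\varepsilon=0$ | $\log(d+1)$ | $\log(d+1)$ |
| $0<\varepsilon<\varepsilon_k$ | $\Omega(d^{1/t})$, with $t=O_k(\log(2/\varepsilon))$ | $O(d^{1/k}\log d)$ |
| $\varepsilon_k\le\varepsilon<1$ | $\lfloor d^{1/k}\rfloor$ | $O(d^{1/k}\log d)$ |
| $\varepsilon=1$ | $d$ | $d$ |

Thus any guarantee at all requires almost every pattern to be excluded. On the other hand, the linear limit on exact identification is unstable: any positive tolerance replaces it by a stretched exponential. We also show that the exponent $1/k$ is not an effect of worst-case data or queries, since it governs the average width at every data set.

Section 2 fixes the notation. Section 3 proves the worst-case limit and matches its exponent. Section 4 constructs the nearly identifying equations, and Section 5 deals with a single data set. Section 6 states what is left open. The proofs are in Appendix A, where the tools we borrow are credited.

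## 2. Background Material

### 2.1 Structural Equations and Credal Sets

Let $X\in\{0,1\}$ obey the structural equation (SE) $X=f(Z,U)$. Here $U$ is exogenous, with a finite set of states $\Omega_U$. The variable $Z$ collects the endogenous parents of $X$, and we call its states $1,\dots,d$ *treatments*. The *potential outcome* $X_z:=f(z,U)$ is regarded as a function on $\Omega_U$, and $(X_1(u),\dots,X_d(u))$ is the *response pattern* of the state $u$ (Balke and Pearl, 1994).

An SE is *admissible* if distinct states have distinct patterns and no $X_z$ is constant. The first condition makes it meaningful to count states. The second is needed for compatibility with strictly positive data. The *canonical* SE has all the $2^d$ patterns.

Suppose that $U$ is independent of $Z$, as in a Markovian model. Given an empirical probability mass function (PMF) $\tilde P$, Algorithm 1 of Zaffalon et al. (2020) returns the credal set (CS)

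$$K(U)=\{P(U):\ P(X_z=1)=\tilde P(X=1\mid z)\ \text{ for all } z\}.\tag{1}$$

The data are *compatible* with $f$ if this set is not empty. Let $V$ be the linear span of the functions $1,X_1,\dots,X_d$ on $\Omega_U$. Two PMFs belong to the same CS of the form (1) exactly when they *agree on $V$*, that is, give the same expectation to each element of $V$.

### 2.2 Counterfactual Widths

Throughout, $2\le k\le d$ and $\log$ is in base two. For a set $A$ of $k$ treatments, define

$$w(A):=\max_E\ \max_{P,P'\in K(U)}\big[P(E)-P'(E)\big],$$

where $E$ ranges over the events determined by $(X_z)_{z\in A}$. This is the widest interval the credal network returns for an unconditional query on these $k$ worlds. For $k=2$, the CS (1) fixes the margins of the $2\times2$ table of $(X_z,X_{z'})$. In that case $w(A)$ is twice the width for the probability of necessity and sufficiency (PNS), $P(X_z=1,X_{z'}=0)$.

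For an admissible $f$, let $W_k(f)$ be the supremum of $w(A)$ over all $A$ and all strictly positive compatible data. Positivity has no effect on this value. Indeed, mixing two PMFs that agree on $V$ with a small amount of the uniform PMF makes the data positive, and changes $P(E)-P'(E)$ arbitrarily little. We set

$$N_k(d,\varepsilon):=\max\{|\Omega_U|:\ f\text{ is admissible, has } d \text{ treatments, and } W_k(f)\le\varepsilon\}.$$

**Example 1.** For the canonical SE, take the uniform PMF on the patterns with $\sum_{z\in A}X_z$ even, and the uniform PMF on those with this sum odd. Both give $P(X_z=1)=1/2$ for every $z$. Hence $W_k=1$ and $N_k(d,1)=2^d$. For the monotone SE, with $\Omega_U=\{0,\dots,d\}$ and $X_z=1$ if and only if $z\le U$, the CS (1) has at most one element. Hence $W_k=0$.

## 3. Coping with Arbitrary Data

A set $S$ of treatments is *shattered* if $(X_z)_{z\in S}$ takes all of its $2^{|S|}$ values. The SE then says nothing about how these potential outcomes relate to each other. One might expect a shattered pair to make the bounds as wide as in the canonical case. It need not, because the data on the other treatments also constrain $U$.

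**Example 2 (Component causes).** Let $U=(U_1,\dots,U_n)\in\{0,1\}^n$ record which of $n$ latent components a unit has. For each set $J$ of one or two components, let there be a treatment that succeeds when these are present: $X_J=\prod_{j\in J}U_j$. Then $V$ consists of the polynomials of degree at most two.

A product $X_JX_{J'}$ is a product of four components, possibly with repetitions. Let $y\in\{0,\dots,4\}$ be their sum. The polynomial $(y^2-3y+1)/6$ lies in $V$ and takes the values $\frac16,-\frac16,-\frac16,\frac16,\frac56$. It is thus everywhere within $1/6$ of $X_JX_{J'}$. It follows that every PNS interval has width at most $1/3$, for all data, against a worst case of $1/2$ for the canonical SE. Equivalently, $W_2\le2/3$. With $n=20$ there are $210$ treatments and over a million states.

In this example about $\sqrt{2d}$ treatments are shattered. No larger order is possible.

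**Theorem 1.** *If an admissible SE with $d$ treatments shatters $n\ge k$ of them, then*

$$W_k(f)^2\ \ge\ 1-(d+1)\Big/\binom nk .$$

*Consequently, for $0\le\varepsilon<1$,*

$$\log N_k(d,\varepsilon)\ \le\ k\left(\frac{d+1}{1-\varepsilon^2}\right)^{1/k}\log(d+1).$$

Allowing up to $k$ components per treatment in Example 2 matches the exponent for every $k$.

**Theorem 2.** *Let $\varepsilon_2:=2/3$, and $\varepsilon_k:=1-\frac12(1+4k^2)^{-k}$ for $k\ge3$. Then $\log N_k(d,\varepsilon_k)\ge\lfloor d^{1/k}\rfloor$.*

In particular, fix any number in $[1/3,1/2)$. The largest admissible SE that keeps all PNS widths at or below that number, for all data, has $2^{d^{1/2+o(1)}}$ states.

## 4. Beyond Exact Identifiability

We now turn to small widths. The bound of Koch and Imai (2026) concerns the joint distribution of all the potential outcomes. It remains valid when only $k$ of them are queried at a time.

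**Proposition 1.** $N_k(d,0)=d+1$.

The reason is that $V$ must be closed under multiplication, and so contains every function on $\Omega_U$. Approximate closure is far less demanding. There are Boolean functions of $t$ bits that span all the polynomials of degree $t$, although each of them is very close to a polynomial of degree $t/k$. If they are used as potential outcomes, the data reveal all the moments of $U$ up to order $t$, and a query on $k$ worlds needs hardly anything else.

**Theorem 3.** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there is an integer $t=O_k(\log(2/\varepsilon))$ with the following property. For every $d\ge(2t)^t$ there is an admissible SE, with $d$ treatments and $2^{\lfloor d^{1/t}/2\rfloor}$ states, such that*

$$P(E)\ \ge\ (1-\varepsilon)\,P'(E)\tag{2}$$

*for all compatible data, all $P,P'$ in the CS (1), and all events $E$ determined by at most $k$ potential outcomes. In particular, $\log N_k(d,\varepsilon)\ge\lfloor d^{1/t}/2\rfloor$.*

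The exogenous PMF itself is not close to being identified. In the construction, $U$ is a string of $n$ bits. If $n>t$, the uniform PMFs on the strings of even and of odd weight have disjoint supports and belong to the same CS.

Since the error in (2) is relative, the guarantee extends to whole networks and survives conditioning on rare evidence.

**Corollary 1.** *Consider a Markovian model with $L$ endogenous variables and strictly positive compatible data. Suppose that the SE and CS of every variable satisfy (2), as is also the case when the CS is a singleton. Take at most $k$ worlds, each obtained by a possibly empty set of atomic interventions. For any event on these worlds, the lower probability is at least $(1-\varepsilon)^L$ times the upper probability. After conditioning on another such event of positive probability, the same holds with $(1-\varepsilon)^{2L}$.*

## 5. Beyond the Worst Case

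Theorem 1 finds one bad query and one bad data set. An analyst has a particular data set, and might be satisfied if most intervals are narrow. No bound on the number of states follows from this weaker requirement.

**Example 3 (Rare outcomes).** Take the canonical SE and $\tilde P(X=1\mid z)=\eta$ for all $z$. Any $k$ potential outcomes are all zero with probability at least $1-k\eta$. Hence $w(A)\le k\eta$ for all $A$, although there are $2^d$ states.

Here the population is well approximated by a single pattern. This suggests counting states up to a small error. For a PMF $P(U)$, define the *distortion at $s$ bits* as

$$D_s(P):=\min_{c,\hat f}\ \frac1d\sum_{z=1}^d P\big(X_z\ne\hat f(z,c(U))\big),$$

where $c:\Omega_U\to\{0,1\}^s$ and $\hat f$ are arbitrary functions. It is the fraction of potential outcomes that must be altered in order to replace $U$ by a variable with $2^s$ states. Let $\bar w_k$ be the average of $w(A)$ over all sets of $k$ treatments.

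**Theorem 4.** *For every $k\ge2$ there is a constant $C_k$ such that the following holds for any SE with a binary outcome. Let $K(U)$ be defined by $r\ge2$ linear equalities or weak inequalities, counting normalization but not nonnegativity. Then, for every $P\in K(U)$ and every integer $s\ge1$,*

$$D_s(P)\ \le\ (2\bar w_k)^{1/k}+C_k\,\frac{r^{1/k}\log r}{s}.$$

*The bound is achieved by a map $c$ that records at most $s$ fixed potential outcomes.*

For the CS (1) we have $r=d+1$. Thus, if the average PNS width is at most $\delta^2$, there are $O(\delta^{-1}\sqrt d\log d)$ treatments whose outcomes predict the entire response pattern of a unit, with an expected fraction of errors of at most $3\delta$. This holds for every PMF in the CS, including the true one.

The theorem does not depend on where the constraints come from. It covers the quasi-Markovian CSs of Zaffalon et al. (2020, Algorithm 2), as well as the linear expert judgements that they propose to add. For instance, if the true PMF has $D_s\ge2\delta$, then reaching $\bar w_k\le\delta^k/2$ requires $r^{1/k}\log r\ge\delta s/C_k$, however the constraints it satisfies are chosen.

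In this setting the exponent is optimal for every tolerance.

**Theorem 5.** *For all $n\ge k\ge2$ and $\varepsilon\in(0,1)$ there is an admissible SE with $d\le(k+2)n^k/\varepsilon$ treatments such that the CS (1) has $\bar w_k\le\varepsilon$ for all compatible data, while the uniform PMF has $D_s>1/20$ for all $s\le n/2$.*

## 6. Conclusions

The credal representation is exact however little is known about the equations, but there is a limit to what it can then deliver. For a binary outcome with $d$ unconfounded treatments, bounds on $k$ worlds can be uniformly informative, or narrow on average, only if about $d^{1/k}$ bits describe a unit (exactly in the first case, approximately in the second). Within this limit there is far more room than the theory of exact identification suggests.

Two gaps remain. The upper and lower estimates differ by a logarithmic factor. Moreover, for worst-case widths $0<\varepsilon<\varepsilon_k$ we have only placed the exponent between $\Omega_k(1/\log(2/\varepsilon))$ and $1/k$, and we do not know whether it must vanish with $\varepsilon$. The equations of Theorem 3 are also artificial, and it would be useful to find nearly identifying restrictions that an expert could defend.

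## Appendix A. Proofs

Write $\chi_A:=\prod_{z\in A}(2X_z-1)$. For a CS defined by $r$ linear constraints, $V$ denotes the span of their coefficient vectors, regarded as functions on $\Omega_U$. It contains the constants and has dimension at most $r$. For the CS (1) it is the space of Section 2.1. We also write $\operatorname{dist}_P(h,V):=\min_{g\in V}\mathbb E_P|h-g|$.

**Proof of Theorem 1.** We use the classical fact that an orthonormal system is far from every subspace of low dimension (see, e.g., Malykhin, 2022).

Let $S$ be shattered, with $|S|=n$. Choose one state for each value of $(X_z)_{z\in S}$, and let $Q$ be uniform on these states. The functions $\chi_A$, with $A\subseteq S$ and $|A|=k$, are orthonormal in $L_2(Q)$. Let $\Pi$ be the orthogonal projection onto the image of $V$ in $L_2(Q)$. Bessel's inequality, applied to an orthonormal basis of this image, gives $\sum_A\|\Pi\chi_A\|_2^2\le d+1$. Hence for some $A$ the residual $\xi:=\chi_A-\Pi\chi_A$ satisfies

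$$\|\xi\|_2^2\ \ge\ 1-(d+1)\Big/\binom nk .$$

If $\xi=0$, the first claim is trivial. Otherwise, let $\xi^+$ and $\xi^-$ be the positive and negative parts of $\xi$, and put $P^\pm:=2\xi^\pm Q/\|\xi\|_1$. Since $\xi$ is orthogonal to $V$, which contains the constants, these are PMFs that agree on $V$. Moreover,

$$P^+(\chi_A=1)-P^-(\chi_A=1)=\frac{\mathbb E_Q[\xi\chi_A]}{\|\xi\|_1}=\frac{\|\xi\|_2^2}{\|\xi\|_1}\ \ge\ \|\xi\|_2 .$$

This proves the first claim.

Now suppose $W_k(f)\le\varepsilon$, and let $n$ be the largest size of a shattered set. Either $n<k$, or $(n/k)^k\le\binom nk\le(d+1)/(1-\varepsilon^2)$. In both cases $n\le k\,((d+1)/(1-\varepsilon^2))^{1/k}$. By the lemma of Sauer (1972), a subset of $\{0,1\}^d$ that shatters no $n+1$ coordinates has at most $\sum_{i\le n}\binom di\le(d+1)^n$ elements. The second claim follows. ∎

**Proof of Theorem 2.** Let $n=\lfloor d^{1/k}\rfloor$ and $\Omega_U=\{0,1\}^n$. For each nonempty $J\subseteq\{1,\dots,n\}$ with $|J|\le k$, introduce a treatment with $X_J=\prod_{j\in J}U_j$. There are at most $n^k\le d$ such sets, and we repeat treatments to reach exactly $d$. The SE is admissible, and $V$ consists of the polynomials of degree at most $k$. For $k=2$, Example 2 completes the proof.

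For general $k$ we approximate each outcome by a rational function and clear denominators, a device due to Beigel et al. (1995). Fix treatments $J_1,\dots,J_k$. Let $m_i:=\sum_{j\in J_i}(1-U_j)\in\{0,\dots,k\}$, so that $X_{J_i}=1$ exactly when $m_i=0$. For $y\in\{0,1\}^k$ put

$$\pi_y:=\prod_{i:\,y_i=0}4k\,m_i,\qquad \Psi:=\sum_y\pi_y=\prod_{i=1}^k(1+4k\,m_i).$$

Each $\pi_y$ is nonnegative and lies in $V$, and $1\le\Psi\le R:=(1+4k^2)^k$. For the actual outcome vector $y^*=(X_{J_1},\dots,X_{J_k})$ we have

$$\frac{\pi_{y^*}}\Psi=\prod_{i:\,m_i\ge1}\frac{4km_i}{1+4km_i}\ \ge\ \Big(1-\frac1{4k}\Big)^k\ \ge\ \frac34 .$$

Describe an event $E$ by the signs $\sigma(y)=1$ on $E$ and $\sigma(y)=-1$ elsewhere. Let $g:=\sum_y\sigma(y)\pi_y\in V$. Then $\Psi/2\le\sigma(y^*)g\le\Psi$, and so $|\sigma(y^*)-g/R|\le1-1/(2R)$ at every state. If $P$ and $P'$ agree on $V$, it follows that

$$P(E)-P'(E)=\tfrac12(\mathbb E_P-\mathbb E_{P'})\big[\sigma(y^*)-g/R\big]\ \le\ 1-\frac1{2R}.\qquad∎$$

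**Lemma 1.** *For any $P\in K(U)$ and any function $h$ on $\Omega_U$, the expectations of $h$ under $K(U)$ cover an interval of length at least $2\operatorname{dist}_P(h,V)$. In particular, $w(A)\ge\operatorname{dist}_P(\chi_A,V)$.*

**Proof.** By the duality between $L_1(P)$ and $L_\infty(P)$, there is a function $\theta$ with $|\theta|\le1$, $\mathbb E_P[\theta g]=0$ for all $g\in V$, and $\mathbb E_P[\theta h]=\operatorname{dist}_P(h,V)$. The two PMFs $(1\pm\theta)P$ agree with $P$ on $V$, so they lie in $K(U)$. Their expectations of $h$ differ by $2\mathbb E_P[\theta h]$. For the last claim, the event $\chi_A=1$ has indicator $(1+\chi_A)/2$. ∎

**Proof of Proposition 1.** The monotone SE gives the lower bound. Suppose $W_k(f)=0$, and apply Lemma 1 with $P$ uniform and $h=X_zX_{z'}$. It gives $X_zX_{z'}\in V$ for all $z,z'$. Thus $V$ is closed under multiplication. Since patterns are distinct, the indicator of each state is a product of functions $X_z$ and $1-X_z$, and hence lies in $V$. Therefore $|\Omega_U|=\dim V\le d+1$. ∎

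The next lemma is known in sharper forms (Kahn et al., 1996; Buhrman et al., 1999). We include the standard argument for the case we need.

**Lemma 2.** *For each $\beta\in(0,1)$ there are $\gamma>0$ and $m_0$ such that, for all $m\ge m_0$, some polynomial $p_m$ of degree at most $\beta m$ has $p_m(0)=1$ and $0\le p_m(j)\le2^{-\gamma m}$ for $j=1,\dots,m$.*

**Proof.** Take $\alpha\in(0,\beta/4)$, $a=\lceil\alpha m\rceil$ and $a'=\lfloor\beta m/4\rfloor$. With $T_{a'}$ the Chebyshev polynomial of degree $a'$, let

$$q(y):=\frac{T_{a'}(1+(a-y)/m)}{T_{a'}(1+a/m)}\prod_{i=1}^a\Big(1-\frac yi\Big).$$

Then $q(0)=1$ and $q(1)=\dots=q(a)=0$. For an integer $j$ with $a<j\le m$, the numerator has modulus at most one, and the product has modulus $\binom{j-1}a\le(em/a)^a$. The denominator is at least $\frac12(1+\sqrt{2\alpha})^{a'}$. Hence, uniformly in $j$,

$$|q(j)|\ \le\ \exp\Big(m\Big[\alpha\ln\frac e\alpha-\frac\beta4\ln(1+\sqrt{2\alpha})+o(1)\Big]\Big).$$

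For a small enough fixed $\alpha$, the bracket tends to a negative limit. Take $p_m=q^2$, whose degree $2(a+a')$ is at most $\beta m$ for large $m$. ∎

**Proof of Theorem 3.** We first build a Boolean function $\varphi$ such that both $\varphi$ and $1-\varphi$ have approximations of low degree and small relative error. The choice of an AND of ORs is suggested by the zero-error quantum algorithms of Buhrman et al. (1999).

*The function.* Apply Lemma 2 with $\beta=1/(2k)$. Let $b\ge m_0$ be the least integer with $2^{-\gamma b}\le1/4$. Let $l\ge m_0$ be the least integer with $\max\{2^{-\gamma l},(3/4)^l\}\le\varepsilon/k$. Then $t:=bl=O_k(\log(2/\varepsilon))$. Split $t$ bits into $l$ blocks of size $b$, and call a block *empty* if all its bits are zero. Let $\varphi=1$ if no block is empty, and $\varphi=0$ otherwise.

We claim that for $x=0,1$ there is a polynomial $g_x$ of degree at most $t/k$ such that

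$$(1-\varepsilon/k)\,\mathbf 1[\varphi=x]\ \le\ g_x\ \le\ \mathbf 1[\varphi=x]\quad\text{on }\{0,1\}^t.\tag{3}$$

The number $\zeta$ of empty blocks is a polynomial of degree $b$. Hence $g_0:=1-p_l(\zeta)$ has degree at most $\beta lb\le t/k$, and it satisfies (3).

For $x=1$, let $\eta_i$ be $p_b$ evaluated at the number of ones in block $i$. It has degree at most $\beta b$, equals one if the block is empty, and lies in $[0,1/4]$ otherwise. Put

$$g_1:=\sum_{\substack{j_1,\dots,j_l\ge0\\ j_1+\dots+j_l\le l}}\ \prod_{i=1}^l(1-\eta_i)\,\eta_i^{\,j_i}.$$

Its degree is at most $2l\beta b=t/k$, and it vanishes if some block is empty. Otherwise it equals the probability that $G_1+\dots+G_l\le l$, where the $G_i$ are independent and $G_i=j$ with probability $(1-\eta_i)\eta_i^j$. We have $\mathbb E\,2^{G_i}=(1-\eta_i)/(1-2\eta_i)\le3/2$. By Markov's inequality, the sum exceeds $l$ with probability at most $(3/4)^l$. This proves (3).

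*The equation.* Let $n=\lfloor d^{1/t}/2\rfloor\ge t$ and $\Omega_U=\{0,1\}^n$. For each set $J$ of $t$ coordinates and each $y\in\{0,1\}^t$, introduce a treatment with

$$X_{(J,y)}(u):=\varphi(u_J\oplus y),$$

where $\oplus$ is addition modulo two. There are $2^t\binom nt\le(2n)^t\le d$ such treatments, and we repeat some to reach $d$. For any $a\in\{0,1\}^t$,

$$\sum_y(-1)^{a\cdot y}X_{(J,y)}(u)=(-1)^{a\cdot u_J}\sum_{y:\,\varphi(y)=1}(-1)^{a\cdot y}.$$

The last sum has an odd number $(2^b-1)^l$ of terms, so it is not zero. Thus $V$ contains every parity of at most $t$ bits, and hence every polynomial of degree at most $t$. In particular $V$ separates the states. As $\varphi$ is not constant, the SE is admissible.

*The bounds.* Consider an event that prescribes the values of at most $k$ potential outcomes. Multiply the corresponding polynomials $g_x(u_J\oplus y)$. The product has degree at most $t$, so it lies in $V$. By (3), it is at most the indicator of the event, and at least $(1-\varepsilon/k)^k\ge1-\varepsilon$ times that indicator.

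Any event $E$ in the statement is a disjoint union of events of this kind. Summing gives $g\in V$ with $(1-\varepsilon)\mathbf 1_E\le g\le\mathbf 1_E$. Therefore

$$P(E)\ \ge\ \mathbb E_P\,g=\mathbb E_{P'}\,g\ \ge\ (1-\varepsilon)P'(E).$$

This also gives $P'(E)-P(E)\le\varepsilon$, so $W_k\le\varepsilon$. ∎

**Proof of Corollary 1.** By Theorem 1 of Zaffalon et al. (2020), the compatible models are obtained by choosing one PMF in each CS. Fix a joint state of all the endogenous variables in all the worlds, consistent with the interventions. It prescribes at most $k$ potential outcomes of each variable, one for each world in which that variable is not intervened on. By the independence of the exogenous variables, its probability is a product of $L$ factors, each satisfying (2). Summing over joint states proves the first claim. Applying it to the numerator and to the denominator of a conditional probability proves the second. ∎

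For Theorem 4 we need an $L_1$ counterpart of the projection argument in Theorem 1. Estimates of this kind are studied by Malykhin (2022), who treats products of two independent signs in the space $L\log L$. A version with a logarithmic loss is enough for us. We derive it from the change of basis of Lewis (1978), used as in Talagrand (1990) and Cohen and Peng (2015).

We also use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_p\le(p-1)^{k/2}\|F\|_2$ for $p\ge2$.

**Lemma 3.** *Let $(X_z)_{z\in S}$ be uniformly distributed under a PMF $Q$, with $|S|=n\ge k$. If $\dim V\le r$ and $M:=\binom nk\ge2^{10}\,r\,(k\log n)^k$, then*

$$\sum_{A\subseteq S,\ |A|=k}\operatorname{dist}_Q(\chi_A,V)\ \ge\ M/2 .$$

**Proof.** Below, $A$ and $B$ range over the $k$-subsets of $S$. Take any functions $g_A\in V$ and put $\Delta:=\sum_A|\chi_A-g_A|$. We must show that $\mathbb E_Q\Delta\ge M/2$. This is clear if all the $g_A$ vanish. Otherwise write $g_A=\langle v_A,\psi\rangle$, where $\psi=(\psi_1,\dots,\psi_\rho)$ is a basis of their span. Then $\rho\le r$, and the vectors $v_A$ span $\mathbb R^\rho$.

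Let $|\cdot|$ be the Euclidean norm. The matrices $T$ with $\sum_A|Tv_A|\le\rho$ form a compact set. Choose one that maximizes $|\det T|$, and change basis so that it becomes the identity. Then $\sum_A|v_A|=\rho$, and the identity maximizes the scale-invariant function $\ln|\det T|-\rho\ln\sum_A|Tv_A|$. Setting its gradient to zero gives

$$\sum_A|v_A|\,e_Ae_A^{\top}=I,\tag{4}$$

where $e_A:=v_A/|v_A|$, or $e_A:=0$ if $v_A=0$. In particular, $\psi=\sum_Bg_Be_B$.

Put $p:=k\log n\ge2$ and $\tau:=1/(256p^k)$. Let $\mathcal L$ consist of the sets $A$ with $|v_A|\le\tau$. At most $r/\tau\le M/4$ sets lie outside $\mathcal L$. Define

$$Y_B:=\sum_{A\in\mathcal L}\langle v_A,e_B\rangle\chi_A,\qquad Y:=\max_B|Y_B| .$$

By orthonormality and (4),

$$\mathbb E_QY_B^2=\sum_{A\in\mathcal L}|v_A|^2\langle e_A,e_B\rangle^2\le\tau .$$

Since $M\le2^p$, hypercontractivity gives

$$\mathbb E_QY\le\Big(\sum_B\mathbb E_Q|Y_B|^p\Big)^{1/p}\le2p^{k/2}\sqrt\tau=\frac18 .$$

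From $\psi=\sum_Bg_Be_B$ we obtain, at every state,

$$|\mathcal L|=\sum_{A\in\mathcal L}\chi_A(\chi_A-g_A)+\sum_Bg_BY_B\ \le\ \Delta+Y(M+\Delta).$$

If $\Delta\le M$, this gives $\Delta\ge|\mathcal L|-2MY$. If $\Delta>M$, the same inequality is trivial. Hence $\mathbb E_Q\Delta\ge3M/4-M/4=M/2$. ∎

Lemma 3 requires independent fair outcomes, while the PMF in Theorem 4 is arbitrary. We bridge the gap by writing any PMF as a mixture in which, on average, many outcomes are independent and fair. The first step is a weighted form of the edge bound of Haussler et al. (1994), proved by adapting their induction. An *edge* of $B\subseteq\{0,1\}^m$ is a pair of its points that differ in exactly one coordinate.

**Lemma 4.** *Let $B\subseteq\{0,1\}^m$ and $\nu:B\to\{0,1,2,\dots\}$. Suppose that, for every $i\ge0$, the set $\{\nu\le i\}$ shatters no set of more than $i$ coordinates. Then $B$ has at most $\sum_{y\in B}\nu(y)$ edges.*

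**Proof.** We use induction on $m$, the case $m=0$ being trivial. Let $B'$ be the projection of $B$ onto the first $m-1$ coordinates, and let $\nu'$ be the minimum of $\nu$ over the preimages. Let $B''\subseteq B'$ consist of the points with two preimages, and let $\nu''$ be the maximum of $\nu$ over these, minus one. We have $\nu''\ge0$, because $\{\nu\le0\}$ does not shatter the last coordinate.

The set $\{\nu'\le i\}$ is the projection of $\{\nu\le i\}$. If $\{\nu''\le i\}$ shatters $S$, then $\{\nu\le i+1\}$ shatters $S\cup\{m\}$. So both $(B',\nu')$ and $(B'',\nu'')$ satisfy the hypothesis.

The set $B$ has $|B''|$ edges in direction $m$. Its other edges project onto edges of $B'$, and an edge of $B'$ that is obtained twice is an edge of $B''$. The number of edges of $B$ is therefore at most $\sum_{B'}\nu'+\sum_{B''}(\nu''+1)=\sum_B\nu$. ∎

**Lemma 5.** *Let $P$ be a PMF and $T$ a set of treatments. For $z\in T$, let $\operatorname{err}_T(z)$ be the least probability of error under $P$ in predicting $X_z$ from $(X_{z'})_{z'\in T\setminus\{z\}}$. Then $P$ is a mixture $\sum_j\lambda_jQ_j$ of PMFs, with sets $S_j\subseteq T$ such that $(X_z)_{z\in S_j}$ is uniform under $Q_j$ and*

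$$\sum_j\lambda_j|S_j|\ \ge\ \sum_{z\in T}\operatorname{err}_T(z).$$

**Proof.** It suffices to decompose the law $\mu$ of $(X_z)_{z\in T}$. The components are then lifted to $\Omega_U$ through the conditional law of $U$ given these outcomes. The best predictor picks the more probable end of each edge, so

$$\sum_{z\in T}\operatorname{err}_T(z)=\sum_{\text{edges }\{y,y'\}}\min\{\mu(y),\mu(y')\}.\tag{5}$$

Start with the residual measure $\mu$. At step $j$, let $S_j$ be a largest set, possibly empty, shattered by the support of the residual. Choose one point of that support for each pattern on $S_j$, and let $Q_j$ be uniform on these points. Subtract the largest multiple $\lambda_jQ_j$ that keeps the residual nonnegative. At least one point leaves the support at each step, so the process ends with $\mu=\sum_j\lambda_jQ_j$. The sizes $|S_j|$ do not increase with $j$.

If $y$ leaves the support at step $j$, put $\nu(y):=|S_j|$. All the mass of $y$ is removed at steps whose sets have size at least $\nu(y)$. Hence

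$$\sum_j\lambda_j|S_j|\ \ge\ \sum_y\mu(y)\nu(y).$$

If the set $\{\nu\le i\}$ is not empty, it is contained in the support at the first step with $|S_j|\le i$. It therefore shatters no set of more than $i$ coordinates. So Lemma 4 applies to each level set $\{\mu>\theta\}$ with $\theta>0$, and bounds its number of edges by $\sum_{y:\,\mu(y)>\theta}\nu(y)$. Integrating over $\theta$ shows that the right-hand side of (5) is at most $\sum_y\mu(y)\nu(y)$. ∎

**Proof of Theorem 4.** Since $\binom nk\ge(n/k)^k$, the numerical condition of Lemma 3 holds whenever $n\ge k$ and $n/\log n\ge2^{10/k}k^2r^{1/k}$. It thus holds for all $n\ge n_0$, for an integer $n_0$ with $k\le n_0\le C_kr^{1/k}\log r$.

If $s\ge d$, recording all the potential outcomes gives no error. If $s<n_0$, the claimed bound exceeds one. So assume $n_0\le s<d$, and put $m:=s+1$.

Fix a set $T$ of $m$ treatments. Let $w_T$ be the average of $w(A)$ over its $k$-subsets, and let $\bar e_T$ be the average of $\operatorname{err}_T(z)$ over $z\in T$. Decompose $P$ by Lemma 5, and write $n_j:=|S_j|$. Lemma 1, together with the fact that the minimum of a sum is at least the sum of the minima, gives

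$$w(A)\ \ge\ \operatorname{dist}_P(\chi_A,V)\ \ge\ \sum_j\lambda_j\operatorname{dist}_{Q_j}(\chi_A,V).$$

Average over $A\subseteq T$, and apply Lemma 3 to each component with $n_j\ge n_0$. With $x_+:=\max\{x,0\}$,

$$w_T\ \ge\ \frac12\sum_{j:\,n_j\ge n_0}\lambda_j\frac{\binom{n_j}k}{\binom mk}\ \ge\ \frac12\sum_j\lambda_j\Big(\frac{n_j-n_0}m\Big)_+^k\ \ge\ \frac12\Big(\bar e_T-\frac{n_0}m\Big)_+^k .$$

The second inequality uses $n_0\ge k$, and the third uses convexity and Lemma 5. Thus $\bar e_T\le(2w_T)^{1/k}+n_0/s$.

Now draw $T$ uniformly at random. Since $\mathbb E\,w_T=\bar w_k$, concavity gives

$$\mathbb E\,\bar e_T\ \le\ (2\bar w_k)^{1/k}+n_0/s .$$

Drawing $T$ and then a uniform $z\in T$ is the same as drawing a uniform set $T'$ of size $s$ and then a uniform $z\notin T'$. Hence there is a set $T'$ whose outcomes predict the remaining ones with average error at most $\mathbb E\,\bar e_T$. Take $c(U)=(X_z)_{z\in T'}$. The outcomes in $T'$ are recovered without error, so the same bound holds for the average over all $d$ treatments. ∎

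**Proof of Theorem 5.** Let $\Omega_U=\{0,1\}^n$. For each bit $U_j$, introduce $\lceil kn^{k-1}/\varepsilon\rceil$ *plain* treatments with outcome $U_j$. For each set $J$ with $2\le|J|\le k$, introduce one *auxiliary* treatment with outcome $\prod_{j\in J}U_j$. This SE is admissible. There are at most $n^k$ auxiliary treatments, so

$$kn^k/\varepsilon\ \le\ d\ \le\ (k+2)n^k/\varepsilon ,$$

and the auxiliary treatments form a fraction at most $\varepsilon/k\le1/2$ of the total.

The space $V$ contains every function of at most $k$ bits. Hence $w(A)=0$ whenever all the treatments in $A$ are plain. A random $k$-set contains an auxiliary treatment with probability at most $\varepsilon$. Thus $\bar w_k\le\varepsilon$ for all compatible data.

Let $U$ be uniform, and let $c(U)$ have $s\le n/2$ bits. Let $\delta_j\le1/2$ be the least probability of error in predicting $U_j$ from $c(U)$, and let $\bar\delta$ be the average of the $\delta_j$. With $H_2$ the binary entropy function, Fano's inequality and concavity give

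$$n/2\ \le\ H(U\mid c(U))\ \le\ \sum_jH_2(\delta_j)\ \le\ nH_2(\bar\delta).$$

Since $H_2(1/10)<1/2$, we have $\bar\delta>1/10$. At least half of the treatments are plain, and they are divided equally among the bits. Therefore $D_s>1/20$. ∎
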